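# Three Terms Suffice: Nonparametric Identification and Efficient Estimation of Complier Average Causal Effects with Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of experts identify the Complier Average Causal Effect (CACE) without monotonicity or the exclusion restriction when their gating and expert networks have linear predictors. We show that linearity can be replaced by the absence of an interaction. Let each predictor be a sum of arbitrary functions of specified, non-nested groups of covariates. With three or more terms, the stratum probabilities, the stratum-specific outcome regressions and the CACE are generically identified, for any finite number of arms and treatments. The threshold is sharp: with two terms and an identity outcome link, no choice of predictors guarantees identification. The positive result follows from a general theorem. A vector of such predictors can generically be recovered from a known analytic function of them if and only if that function has no affine symmetry. The recovery is Lipschitz stable. We use this stability to construct a CACE estimator that is root-$n$ consistent, asymptotically normal and semiparametrically efficient.

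## 1 Introduction

When trial participants depart from their allocated treatment, the CACE is a natural target. The instrumental variable argument identifies it if nobody defies their allocation and if allocation affects the outcome only through treatment (Angrist et al., 1996). Without these assumptions, a two-arm trial involves eleven unknown functions of the covariates: three stratum probabilities and eight outcome regressions. The observed treatment probabilities and outcome regressions supply six.

Grolleau et al. (2024) close this gap with a mixture of experts whose predictors are linear, and they prove its components identifiable. They leave open nonparametric point identification and semiparametrically efficient estimation. The first question matters for interpretation, since identification that vanished on adding a spline would be an artifact of linearity.

We address both questions for hierarchical interaction models. With three covariates, for instance, each of the eleven predictors may have the form
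$$u_{12}(x_1,x_2)+u_{13}(x_1,x_3)+u_{23}(x_2,x_3),$$
with unknown components. Every covariate may affect every stratum probability and every outcome regression. The paper makes four contributions.

1. We prove an identification theorem for arbitrary analytic links. Affine symmetry of the link, which already defeats the linear model, is the only generic obstruction in any class with at least three terms (Theorem 6).
2. We deduce identification of all principal causal effects without monotonicity, the exclusion restriction, or equality of outcome means across strata. We also show that two terms do not suffice (Theorem 8).
3. We show that the inverse problem is well posed, so the latent functions can be estimated at the ordinary regression rate.
4. We construct an efficient CACE estimator with valid confidence intervals. Its smoothness requirement depends only on the dimension of the largest term (Theorem 10).

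Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat identification and inference. Section 6 covers particular cases, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Related Work

One approach to principal effects assumes that strata sharing an observed cell have equal conditional outcome means (Ding and Lu, 2017). Tong et al. (2025) drop monotonicity from this approach by treating the odds ratio between potential treatments as a sensitivity parameter. Chen et al. (2026) also relax the equality of means and obtain sharp bounds, while Tian et al. (2026) derive bounds from restrictions on a cross-world correlation. In our model, the odds ratio and the differences between stratum means are themselves identified.

A second approach uses an auxiliary variable that is independent of the outcome within strata. Jiang and Ding (2021) develop its general theory, and turn to parametric outcome models when no such independence holds. For mixtures of experts with parametric gates and experts, see Jiang and Tanner (1999) and Nguyen et al. (2024).

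The number three is familiar from mixtures of product distributions (Hall and Zhou, 2003; Allman et al., 2009). Those results use three measurements that are independent given the latent class. Here the covariates may be dependent, the terms may overlap, and only regressions on the covariates are used. Generic identification through additivity has a precedent in the hedonic model of Ekeland et al. (2004).

Our proof borrows the viewpoint of rigidity theory, in which one first establishes a generic rank condition and then studies uniqueness up to symmetries. Cruickshank et al. (2023) develop this viewpoint for polynomial measurements on hypergraphs, with affine symmetries. Our estimator adapts the balancing weights of Zubizarreta (2015) and Hirshberg and Wager (2021). For general efficiency theory under conditional moment restrictions, see Ai and Chen (2003).

## 3 Setup

### 3.1 A nonparametric model for strata and outcomes

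The covariates are $X=(X_1,\dots,X_d)\in\mathcal X=\prod_j[0,1]^{d_j}$, so each $X_j$ may be a vector. The allocation $Z$ and the treatment $T$ take finitely many values. The latent stratum $S$ is the map from allocations to treatments. It belongs to a known set $\mathcal S$ of at least two maps, possibly all of them. We observe independent copies of $(X,Z,T,Y)$, where $T=S(Z)$, $Y=Y^Z$, and the potential outcomes $Y^z$ are integrable.

**Assumption 1 (Random allocation).** *Given $X$, the allocation $Z$ is independent of $(S,(Y^z)_z)$. The density $\omega(x,z)$ of $(X,Z)$ is bounded and bounded away from zero.*

Write $\rho_s(x)=\mathbb P(S=s\mid X=x)$ and $Q_{sz}(x)=\mathbb E(Y^z\mid S=s,X=x)$.

**Definition 2 (Hierarchical class).** *Let $\Gamma$ be a family of non-nested sets, called terms, whose union is $\{1,\dots,d\}$. The class $V$ consists of all sums $\sum_{F\in\Gamma}u_F(x_F)$ of bounded measurable functions.*

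When $d\ge3$, the additive class has at least three terms. So does the class with all interactions of order $r$, for any $1\le r<d$. The latter contains all sums of regression trees of depth $r$.

**Assumption 3 (Mixture of experts).** *There are $f_s,g_{sz}\in V$, with $f_s=0$ for one reference stratum, such that*
$$\rho_s=\frac{e^{f_s}}{\sum_{r\in\mathcal S}e^{f_r}},\qquad Q_{sz}=\lambda(g_{sz}).$$
*The function $\lambda:\mathbb R\to\mathbb R$ is known, analytic, strictly increasing and of at most linear growth.*

The identity, logistic and probit specifications all qualify.

### 3.2 Notations

Collect the free predictors in $\theta=(f,g)\in V^p$. In arm $z$, let the vector $U$ contain $Y\mathbf 1\{T=t\}$ for each possible treatment $t$, and $\mathbf 1\{T=t\}$ for all but one of them. Then
$$\mathbb E(U\mid X,Z)=m_Z(\theta(X)),\tag{1}$$
where $m_z$ has components $\sum_{s:s(z)=t}\rho_s\lambda(g_{sz})$ and $\sum_{s:s(z)=t}\rho_s$. The *link* $m=(m_z)_z$ is an analytic map on $\mathbb R^p$. We denote its treatment components by $\pi$; they depend only on $f$. The dimension of the largest term is $k=\max_{F\in\Gamma}\sum_{j\in F}d_j$.

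### 3.3 The estimand

For binary $Z$ and $T$, let $c$ denote the compliers and $a$ the always-takers. The CACE is
$$\Delta=\mathbb E(Y^1-Y^0\mid S=c)=\frac{\mathbb E[\rho_c(X)\{Q_{c1}(X)-Q_{c0}(X)\}]}{\mathbb E[\rho_c(X)]}.$$
Thus $\Delta=\tau(\phi_1)/\tau(\phi_0)$, where $\tau(\phi)=\mathbb E\,\phi(\theta(X))$ and $\phi_0,\phi_1$ are known smooth functions. Every other average principal effect has the same form.

## 4 Identifiability

### 4.1 A theorem for arbitrary links

In this subsection, $m:\mathbb R^p\to\mathbb R^q$ is any analytic map. We allow $q<p$, and even $q=1$.

**Definition 4 (Asymmetry).** *The map $m$ is asymmetric if the identity is the only affine map $L:\mathbb R^p\to\mathbb R^p$ with $m\circ L=m$.*

A *grid* $G$ is a product of finite sets of *levels*, one set for each covariate. Let $V(G)$ be the space of restrictions of $V$ to $G$. We call $\theta$ *rigid on $G$* if, for all $\theta',h\in V(G)^p$,
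$$m\circ\theta'=m\circ\theta\ \text{ on }G\implies\theta'=\theta|_G,\qquad Dm(\theta)h=0\ \text{ on }G\implies h=0.$$

**Definition 5 (Regularity).** *A continuous $\theta\in V^p$ is regular if every $x\in\mathcal X$ belongs to a grid on which $\theta$ is rigid and whose levels, other than the $x_j$, are interior points.*

We use *generic* in the sense of prevalence (Hunt et al., 1992). A property is generic if there is a finite-dimensional space $\mathcal P\subset V^p$ of polynomials such that, for every $\theta\in V^p$ with $C^1$ components, it holds at $\theta+P$ for Lebesgue-almost every $P\in\mathcal P$.

**Theorem 6 (Three terms suffice).** *Let $|\Gamma|\ge3$.*

*(i) Regularity is generic if and only if $m$ is asymmetric.*

*(ii) If $\theta_0$ is regular and $R>0$, there are $\epsilon,C>0$ such that*
$$\|\theta-\theta'\|_2\le C\,\|m\circ\theta-m\circ\theta'\|_2\tag{2}$$
*for all $\theta,\theta'\in V^p$ with $\|\theta-\theta_0\|_\infty\le\epsilon$ and $\|\theta'\|_\infty\le R$.*

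Since $R$ is arbitrary, a regular predictor is identified among all members of $V^p$, including discontinuous ones.

An affine symmetry $L$ makes $\theta$ and $L\circ\theta$ indistinguishable even when $\theta(x)=b+Bx$. Hence generic identification of the linear model, with free intercepts and slopes, implies generic identification in every hierarchical class with at least three terms.

The proof is given in Appendices A and B. The third term matters because it can offset changes in the other two while keeping $\theta$ fixed. This produces a Pexider equation, whose solutions are affine.

### 4.2 Identification of the CACE

**Lemma 7.** *For every $\mathcal S$ and every $\lambda$ in Assumption 3, the maps $m$ and $\pi$ of Section 3.2 are asymmetric.*

**Theorem 8 (The threshold for the CACE).** *Suppose that Assumptions 1 and 3 hold.*

*(i) If $|\Gamma|\ge3$, a generic $\theta$ is regular. All $\rho_s$, all $Q_{sz}$ and $\Delta$ are then identified. If $\lambda$ is the identity, this holds for generic $f$ and every continuous $g$.*

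*(ii) Let $|\Gamma|\le2$, let $\lambda$ be the identity, and consider a binary trial with $c,a\in\mathcal S$. Suppose that the laws of $Y^1$ given $(S,X)=(c,x)$ and $(S,X)=(a,x)$ dominate $\epsilon\nu$ for all $x$, where $\epsilon>0$ and $\nu$ is a nondegenerate distribution with bounded support. Then, whatever $\theta$ is, some model satisfying Assumptions 1 and 3 has the same observed law and a different CACE.*

The domination condition in (ii) says that the outcomes of the two strata overlap. Both results are proved in Appendix B.

## 5 Inference

Let $|\Gamma|\ge3$ and $\Sigma(x,z)=\operatorname{Var}(U\mid X=x,Z=z)$.

**Assumption 9 (Smoothness and nondegeneracy).** *The true $\theta$ is regular and has Hölder norm $\|\theta\|_{C^\beta}<R$, for known $R$ and $\beta>k/2$. The outcome is bounded. The eigenvalues of $\Sigma$ lie in a known compact subinterval of $(0,\infty)$.*

Split the $n$ observations into two halves, and let $\mathbb P_n$ denote averaging over the second.

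### 5.1 Step 1: joint fit of the gate and the experts

On the first half, choose $\hat\theta$ to minimize $\sum_i|U_i-m_{Z_i}(\vartheta(X_i))|^2$ over
$$\Theta=\{\vartheta\in V^p:\|\vartheta\|_{C^\beta}\le R\}.$$
On the same half, compute an $L^2$-consistent estimate $\hat\Sigma$, for example by nearest neighbors, and clip its eigenvalues to the known interval. Write $J=Dm_Z(\theta(X))$ and $\hat J=Dm_Z(\hat\theta(X))$.

### 5.2 Step 2: balancing weights

Fix $\alpha\in(k/2,\beta)$ and put $\mathcal H=\{h\in V^p:\|h\|_{C^\alpha}\le1\}$. For each $\phi\in\{\phi_0,\phi_1\}$, choose vectors $\hat\gamma_i$ on the second half to minimize $\mathbb P_n\gamma^\top\hat\Sigma\gamma$ subject to
$$\max_i|\gamma_i|\le\log n,\qquad\sup_{h\in\mathcal H}\big|\mathbb P_n\{\gamma^\top\hat Jh-D\phi(\hat\theta)h\}\big|\le\frac{\log n}{\sqrt n}.\tag{3}$$
If this convex program is infeasible, set $\hat\gamma=0$.

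### 5.3 Final step: bias-corrected estimation

Compute
$$\mathbb P_n\big[\phi(\hat\theta(X))+\hat\gamma^\top\{U-m_Z(\hat\theta(X))\}\big].\tag{4}$$
Exchange the halves and average the two values to obtain $\hat\tau(\phi)$. The estimator is $\hat\Delta=\hat\tau(\phi_1)/\hat\tau(\phi_0)$.

To describe its limit, let $\gamma_\phi(X,Z)$ minimize $\mathbb E\,\gamma^\top\Sigma\gamma$ subject to $\mathbb E\,\gamma^\top Jh=\mathbb E\,D\phi(\theta)h$ for all $h\in V^p$. Set
$$\psi_\phi=\phi(\theta(X))-\tau(\phi)+\gamma_\phi^\top\{U-m_Z(\theta(X))\}.$$

**Theorem 10 (Efficient estimation).** *Under Assumptions 1, 3 and 9, $\gamma_\phi$ exists, $\|\hat\theta-\theta\|_2=O_P(n^{-\beta/(2\beta+k)})$, and*
$$\sqrt n(\hat\Delta-\Delta)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\mathbb E(\psi_{\phi_1}-\Delta\psi_{\phi_0})^2}{\tau(\phi_0)^2}<\infty.$$
*The variance $\sigma^2$ is the semiparametric efficiency bound in the model defined by (1) with $\theta\in\Theta$. Its empirical plug-in estimate is consistent.*

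The proof is in Appendix C. No smoothness is required of $\omega$, $\Sigma$ or $\gamma_\phi$. For a binary outcome with logistic or probit experts, (1) is exactly the observed-data model.

## 6 Particular cases

### 6.1 Monotonicity or the exclusion restriction

Monotonicity amounts to removing the defiers from $\mathcal S$, so it is already covered. The exclusion restriction ties $g_{sz}$ to $g_{sz'}$ whenever $s(z)=s(z')$. The proof of Lemma 7 applies unchanged to the tied predictors. Theorems 6 and 10 therefore cover all four combinations of these assumptions.

### 6.2 An explicit condition for additive predictors

**Proposition 11.** *Let $m$ be asymmetric and let $V$ be the additive class with $d\ge3$. Suppose that $\theta(x)=\sum_j\theta_j(x_j)$ is continuous, and that each image $\theta_j((0,1)^{d_j})$ has nonempty interior in $\mathbb R^p$. Then $\theta$ is regular.*

The proof is in Appendix B. In particular, a linear model $b+B_1x_1+B_2x_2+B_3x_3$, with each $B_j$ of rank $p$, remains identified against competitors that use arbitrary functions of the three blocks.

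## 7 Discussion

Identification of the CACE by mixtures of experts does not depend on linear or finite-dimensional predictors. It persists in every hierarchical class with at least three terms, and root-$n$ inference remains possible.

The results still rest on structure. The links must be known and the omitted interactions must be absent. Genericity cannot be dropped: with the identity link, a constant gate fails to separate the experts. For nonlinear $\lambda$, genericity concerns the experts as well as the gate.

We have not quantified the constant in (2), and $\sigma^2$ may be large near exceptional predictors. Theorem 10 is a pointwise asymptotic result, and Step 1 requires a nonconvex optimization. Inference under weak identification and guaranteed computation remain open.

## Appendix A. Rigidity on finite grids

Throughout this appendix, $|\Gamma|\ge3$ and $m$ is analytic and asymmetric. A *face* is a subset of a term, and it is *proper* if it is not itself a term. We use two elementary facts.

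- **(V1)** If $A$ is not a face, every $u\in V(G)$ has zero alternating sum over any box with two levels in each coordinate of $A$ and one level elsewhere.
- **(V2)** Substituting levels coordinate by coordinate preserves the form $\sum_Fu_F$. In particular, restriction from $V(G)$ to a subgrid is onto.

### A.1 The additive case

For $c=(c_F)_{F\in\Gamma}$ with $c_F\in\mathbb R^p$, write $\bar c=\sum_Fc_F$ and $W(c)=Dm(\bar c)^\top Dm(\bar c)$.

**Lemma 12.** *There are a finite set $\mathcal C\subset\mathbb R^p$ and $\kappa>0$ such that, for $c$ uniform on $\mathcal C^\Gamma$,*

*(a) $\mathbb E\,h^\top Wh\ge\kappa\,\mathbb E|h|^2$ for every $\mathbb R^p$-valued $h(c)=\sum_Fh_F(c_F)$;*

*(b) $\mathbb E(W\mid c_F)\succeq\kappa I$ for every $F$.*

*Proof.* If $Dm(v)(Av+b)=0$ for all $v$, the flow of the vector field $Av+b$ consists of affine symmetries of $m$. Hence $A=0$ and $b=0$. These conditions are linear in $(A,b)$ and continuous in $v$, so a finite set $\Lambda\subset\mathbb Q^p$ of values of $v$ already forces this conclusion. Taking $A=0$ shows that the rows of the matrices $Dm(v)$, $v\in\Lambda$, span $\mathbb R^p$.

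Choose $\mathcal C=\delta\{-r,\dots,r\}^p$ so that $\Lambda\subset\delta\{-r+1,\dots,r-1\}^p$.

Suppose that $Dm(\bar c)h(c)=0$ on $\mathcal C^\Gamma$. Fix $v\in\Lambda$ and a row $\ell$ of $Dm(v)$, and put $u_F=\ell h_F$. Then $\sum_Fu_F(c_F)=0$ whenever $\bar c=v$.

Let $e$ be $\delta$ times a coordinate vector, and let $E=\{y\in\mathcal C:y+e\in\mathcal C\}$. Take $y,y'\in E$ equal or adjacent in the lattice. Give three distinct terms $F,F',F''$ the values
$$(y'+e,\ -y-e,\ v+y-y')\quad\text{or}\quad(y',\ -y,\ v+y-y'),$$
and give the other terms the value zero. Both configurations lie in $\mathcal C^\Gamma$ and sum to $v$. Subtraction gives
$$u_F(y'+e)-u_F(y')=u_{F'}(-y)-u_{F'}(-y-e).$$
Since $E$ is connected, this increment depends on neither the point nor the term. Thus $\ell h(c)$ is an affine function of $\bar c$.

The rows $\ell$ span $\mathbb R^p$, so $h(c)=A\bar c+b$. Evaluating at $c=(v,0,\dots,0)$ for $v\in\Lambda$ gives $A=0$ and $b=0$. Part (a) follows by finite dimensionality.

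For (b), whatever $c_F$ is, two other terms can take the values $-c_F$ and $v$. Hence every $v\in\Lambda$ is a possible value of $\bar c$ given $c_F$. ∎

### A.2 Overlapping terms

We transfer Lemma 12 to overlapping terms by assigning their values at random. Give $\{1,\dots,M\}^d$ the uniform measure. For maps $\chi_F:\{1,\dots,M\}^F\to\mathcal C$, put $\chi(x)=(\chi_F(x_F))_F$. For faces $A,B$ and $w:\mathcal C^\Gamma\to\mathbb R$, let $w_{AB}$ be the average of $w$ over all $c_F$ with $F\notin\{A,B\}$.

**Lemma 13.** *For every $\delta>0$ there are $M$ and $\chi$ such that*
$$\big|\mathbb E[u(x_A)u'(x_B)\{w(\chi)-w_{AB}(\chi)\}]\big|\le\delta\|u\|_2\|u'\|_2\|w\|_\infty$$
*for all faces $A,B$ and all real functions $u,u',w$.*

*Proof.* We use the four-cycle argument from the theory of quasirandom graphs (Chung et al., 1989). Choose all values of the $\chi_F$ independently and uniformly.

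Take a basis of the functions on $\mathcal C$ consisting of the constant one and mean-zero functions bounded by one. Expand $w-w_{AB}$ in the product basis. Each product that occurs has a mean-zero factor at some term $F_0\notin\{A,B\}$. Absorb any factors indexed by $A$ or $B$ into $u,u'$, and call the remaining product $\Psi(x)$. There are finitely many such products, and their coefficients are $O(\|w\|_\infty)$. It therefore suffices to treat each $\Psi$.

Fix $x_{A\cap B}$. Write $i=x_{A\setminus B}$ and $j=x_{B\setminus A}$, and let $y$ denote the remaining coordinates. The operator norm of the kernel $\mathbb E_y\Psi(i,j,y)$ is at most its Schatten 4-norm $\Xi^{1/4}$, where
$$\Xi=\mathbb E\,\Psi(i,j,y_1)\Psi(i,j',y_2)\Psi(i',j,y_3)\Psi(i',j',y_4)$$
is an average over independent uniform arguments.

The term $F_0$ is contained in neither $A$ nor $B$. It thus has a coordinate outside $A\cup B$, or it meets both $A\setminus B$ and $B\setminus A$. In either case, the four points have distinct $F_0$-projections except for a fraction $O(1/M)$ of arguments. The expectation of $\Xi$ over $\chi$ is therefore $O(1/M)$.

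For a term $F\notin\{A,B\}$, put $r=|F\setminus(A\cap B)|\ge1$. Only $M^r$ values of $\chi_F$ enter $\Xi$, and changing one alters $\Xi$ by at most $8M^{-r}$. The sum of the squared changes is $O(1/M)$. By the bounded differences inequality (McDiarmid, 1989), $\Xi$ exceeds any fixed positive number with probability exponentially small in $M$.

A union bound makes all the $\Xi$ small simultaneously, over the faces, the products and the values of $x_{A\cap B}$. Cauchy–Schwarz in $x_{A\cap B}$ finishes the proof. ∎

**Lemma 14.** *For some $M$, there is $\theta\in V(G)^p$ on $G=\{1,\dots,M\}^d$ such that $h\mapsto Dm(\theta)h$ is injective on $V(G)^p$.*

*Proof.* Take $\chi$ from Lemma 13 and put $\theta=\sum_F\chi_F$. Let $h=\sum_Fh_F(x_F)$. Project each coordinate of $h_F$ orthogonally onto the span of the functions
$$u(x_A)\mathbf 1\{\chi_F=v\},\qquad A\subsetneq F,\quad v\in\mathcal C.\tag{5}$$
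This gives $h_F=b_F(x,\chi_F)+r_F(x_F)$, where $r_F$ is orthogonal to (5) and each $b_F(\cdot,v)$ is a sum of functions of proper faces.

Set $b(x,c)=\sum_Fb_F(x,c_F)$, with orthogonal ANOVA decomposition $b(x,c)=\sum_Ab_{A,c}(x_A)$ over proper faces. Then
$$h=\sum_{A,c}b_{A,c}\mathbf 1\{\chi=c\}+\sum_Fr_F.$$
Define
$$\mathcal N^2=|\mathcal C|^{-|\Gamma|}\sum_{A,c}\|b_{A,c}\|_2^2+\sum_F\|r_F\|_2^2.$$

Expand $\mathbb E\,h^\top W(\chi)h$ and apply Lemma 13 to each product. The total error is at most $C\delta\mathcal N^2$, with $C$ independent of $M$ and $\delta$. The main terms are of three kinds.

- The products of two $b$-components sum to $\mathbb E_x\mathbb E_c\,b^\top Wb$. Since $b$ is additive in $c$, Lemma 12(a) bounds this below by $\kappa|\mathcal C|^{-|\Gamma|}\sum_{A,c}\|b_{A,c}\|_2^2$.
- The product of $r_F$ with itself contributes at least $\kappa\|r_F\|_2^2$, by Lemma 12(b).
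- Every other product becomes a combination of expressions $\mathbb E[r_F\mathbf 1\{\chi_F=v\}u(x_B)]$, where $B\ne F$ is a face. Conditioning on $x_F$ replaces $u$ by a function of $x_{B\cap F}$. As $B\cap F\subsetneq F$, the expression vanishes by orthogonality to (5).

Thus $\mathbb E|Dm(\theta)h|^2\ge(\kappa-C\delta)\mathcal N^2$. Choose $\delta<\kappa/C$, and note that $\mathcal N=0$ implies $h=0$. ∎

### A.3 From the rank condition to uniqueness

Call a set *thin* if it is contained in a countable union of $C^1$ submanifolds of positive codimension.

The zero set of an analytic map on an analytic manifold is a countable union of connected analytic submanifolds (see Bierstone and Milman, 1988, Section 2). By induction on dimension, these can be chosen so that a given analytic map has constant rank on each. In particular, a proper analytic subset of a vector space is thin.

**Proposition 15.** *There is $N$ such that, on every grid $G$ with at least $N$ levels per coordinate, the non-rigid elements of $V(G)^p$ form a thin set.*

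*Proof.* Take $N=2M$. Let $\mathcal D$ be the set of $\theta$ for which $h\mapsto Dm(\theta)h$ is injective on $V(H)^p$ for every subgrid $H$ with $M$ levels per coordinate. By Lemma 14 and (V2), its complement is a proper analytic subset. These subgrids cover $G$, so the second rigidity condition holds on $\mathcal D$.

Consider the set
$$\{(\theta,\theta'):m\circ\theta=m\circ\theta',\ \theta\ne\theta'\}.$$
Decompose it into submanifolds on which projection to $\theta$ has constant rank. If no piece has full rank, the projection is thin and we are done. Otherwise there is an analytic map $\zeta$ on an open ball $\mathcal U\subset\mathcal D$ with
$$m\circ\zeta(\theta)=m\circ\theta,\qquad\zeta(\theta)\ne\theta.$$
We derive a contradiction. Differentiation gives
$$Dm(\zeta(\theta))\,D\zeta(\theta)h=Dm(\theta)h.\tag{6}$$
Hence $D\zeta$ is invertible, and after shrinking $\mathcal U$ we may assume $\zeta(\mathcal U)\subset\mathcal D$.

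*The map $\zeta$ acts pointwise.* By (6), if $h$ vanishes on a subgrid with $M$ levels per coordinate, so does $D\zeta(\theta)h$.

Suppose only that $h(x)=0$. Choose two such subgrids $H_1,H_2$ whose level sets meet exactly in $x_j$, for each $j$. Compose $h$ with the substitution that sends every level outside $H_1$ to the corresponding $x_j$. The resulting $h_2\in V(G)^p$ agrees with $h$ on $H_1$ and vanishes on $H_2$. Applying the preceding observation to $h-h_2$ and $h_2$ gives $(D\zeta(\theta)h)(x)=0$.

Since $\mathcal U$ is convex, it follows that
$$\zeta(\theta)(x)=L_x(\theta(x))$$
for analytic maps $L_x$ on open subsets of $\mathbb R^p$.

*Each $L_x$ is affine.* Choose a minimal non-face $A$, an index $j\in A$, and a box through $x$ in the directions $A$. Let $y$ be the neighbor of $x$ in direction $j$. Let $u$ be the indicator that the coordinates in $A\setminus\{j\}$ agree with those of $x$. Then $u\in V(G)$, and within the box it is supported on $\{x,y\}$.

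Apply (V1) to $D\zeta(\theta)(uv)$ for each $v\in\mathbb R^p$. This yields
$$DL_x(\theta(x))=DL_y(\theta(y))\qquad(\theta\in\mathcal U).$$
Adding a function of the $j$th coordinate moves $\theta(x)$ freely while fixing $\theta(y)$. Therefore $DL_x$ is locally constant.

So $L_x$ agrees locally with an affine map that preserves $m$ on an open set. By analyticity this map preserves $m$ everywhere, and by asymmetry it is the identity. Thus $\zeta(\theta)=\theta$, a contradiction. ∎

## Appendix B. Proofs of the identifiability results

### B.1 Proof of Theorem 6(i)

A *pointed grid at $x$* has, in coordinate $j$, the level $x_j$ and $N$ further labeled interior levels. Let $G_j$ be its subgrid obtained by deleting the level $x_j$.

Rigidity on every $G_j$ implies rigidity on $G$. Indeed, the $G_j$ cover $G\setminus\{x\}$, and (V1) determines the value at $x$ from the others. Sufficiency of asymmetry therefore follows from Proposition 15 and the next lemma, in which pointed grids are identified through their labels.

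**Lemma 16.** *Let $\mathcal B_j\subset V(G_j)^p$ be thin sets. For generic $\theta$, every $x\in\mathcal X$ has a pointed grid with $\theta|_{G_j}\notin\mathcal B_j$ for all $j$.*

*Proof.* Put $\bar d=\sum_jd_j$. Let $\mathcal P$ consist of the polynomials in $V^p$ of degree at most $(\bar d+1)N$ in each $x_j$. Fix $\theta$ with $C^1$ components, extended to a neighborhood of $\mathcal X$.

Given $x_0$, choose in each coordinate $\bar d+1$ disjoint groups of $N$ interior levels, all different from that of $x_0$. For $x$ near $x_0$, these define pointed grids $G^1,\dots,G^{\bar d+1}$ at $x$. Fix indices $j_1,\dots,j_{\bar d+1}$ and consider
$$(x,P)\longmapsto\big((\theta+P)|_{G^i_{j_i}}\big)_{i\le\bar d+1}.\tag{7}$$

This $C^1$ map is affine in $P$, and we claim that it is onto for each $x$. Take $u\in V(G^i_j)^p$ and extend it to $G^i$ by (V2). Subtract a multiple of the indicator of the level $x_j$ to arrange $u(x)=0$. Now send every level outside $G^i$ to the corresponding coordinate of $x$. The resulting function has the prescribed values on $G^i_j$ and vanishes on the other pointed grids. Polynomial interpolation realizes it within $\mathcal P$.

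Thus (7) is a submersion. The preimage of $\prod_i\mathcal B_{j_i}$ lies in countably many submanifolds of codimension at least $\bar d+1$. Their dimension is less than $\dim\mathcal P$, so their projections to $\mathcal P$ are null.

Take the union of these null sets over all index choices and a finite cover of $\mathcal X$. For $P$ outside this union and any $x$, at least one $G^i$ avoids all the $\mathcal B_j$. ∎

Conversely, let $L\ne\mathrm{id}$ be an affine symmetry. No $\theta$ that takes a value outside the fixed set of $L$ is regular, because $L\circ\theta\in V^p$. Such $\theta$ form a nonempty open set containing a constant, so regularity is not generic. ∎

### B.2 Proof of Theorem 6(ii)

Fix $x$ and a grid $G$ from Definition 5. Write $\Phi(\vartheta)=m\circ\vartheta$ on $V(G)^p$.

Since $D\Phi$ is injective at $\theta_0|_G$, the map $\Phi$ is bi-Lipschitz on a ball around that point. On the part of $\{\|\vartheta'\|_\infty\le R\}$ outside this ball, rigidity and compactness keep $\Phi(\vartheta')$ away from $\Phi(\theta_0|_G)$. Hence
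$$|\vartheta-\vartheta'|\le C|\Phi(\vartheta)-\Phi(\vartheta')|$$
for all $\vartheta$ sufficiently near $\theta_0|_G$ and all $\|\vartheta'\|_\infty\le R$.

For small $t$ with $x+t\in\mathcal X$, the grid $G+t$ lies in $\mathcal X$. By continuity of $\theta_0$, for small $\epsilon$ and such $t$,
$$|(\theta-\theta')(x+t)|^2\le C\sum_{y\in G}|(m\circ\theta-m\circ\theta')(y+t)|^2.$$
Integrate over $t$ and cover $\mathcal X$ by finitely many of these neighborhoods. ∎

### B.3 Proof of Lemma 7

Let $(f,g)\mapsto(f',g')$ be an affine symmetry, and let $\bar f'$ be the linear part of $f'$. Write $\pi=\sum_s\rho_s\mu_s$. The $\mu_s$ are distinct zero-one vectors, so a mixture of them equals $\mu_s$ only if it is concentrated on $s$.

Let $K_s$ and $K_s'$ be the closed cones in $\mathbb R^p$ on which $s$ maximizes $f$ and $\bar f'$, respectively. For $v$ interior to $K_s$, we have $\pi(tv)\to\mu_s$ as $t\to\infty$. So $s$ is the unique maximizer of $\bar f'(v)$. It follows that $K_s\subset K_s'$ and that the forms $\bar f'_s$ are distinct.

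An interior point of $K_s'$ lies in no other $K_r'$, hence in no other $K_r$, and hence in $K_s$. Therefore $K_s'=K_s$.

For $s\ne r$, choose $v$ whose maximizers are exactly $s$ and $r$. Letting $t\to\infty$ along $\theta+tv$ gives $f'_s-f'_r=f_s-f_r$ at $\theta$. Thus $f'=f$. This argument uses only $\pi$, which is therefore asymmetric.

Now take $v$ interior to $K_s$ with zero $g$-part. Along $\theta+tv$, the other strata have exponentially small weights, while their experts grow at most linearly. The outcome component for the cell $(z,s(z))$ gives
$$\lambda\big(g'_{sz}(\theta)+tb\big)\longrightarrow\lambda(g_{sz}),$$
where $b$ is the slope of $g'_{sz}$ along $v$. Strict monotonicity forces $b=0$ and $g'_{sz}=g_{sz}$. ∎

### B.4 Proof of Theorem 8

*(i)* Generic regularity follows from Lemma 7 and Theorem 6. Equal observed laws give $m\circ\theta=m\circ\theta'$ almost everywhere, and (2) then gives $\theta=\theta'$ almost everywhere.

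Let $\lambda$ be the identity. On a grid as in Proposition 15, exclude the $f$ that are not rigid for $\pi$; they form a thin set. Also exclude those for which the linear map
$$g\mapsto\Big(\sum_{s:s(z)=t}\rho_sg_{sz}\Big)_{z,t}$$
is not injective. These form an analytic set, which is proper because a rigid pair $(f,g)$ exists. For each remaining $f$, the pair $(f,g)$ is rigid for every $g$. Apply Lemma 16 to $f$ alone.

*(ii)* Write $\rho_c/\rho_a=\exp\{u(x_A)+v(x_B)\}$, where $A$ and $B$ are the terms, possibly equal. Let $\bar y$ be the mean of $\nu$. The signed measure
$$\nu'(dy)=(y-\bar y)\,\nu(dy)/\operatorname{Var}(\nu)$$
has mass zero and first moment one.

Add $te^{-u}\nu'$ to the conditional law of $Y^1$ among compliers, and subtract $te^{v}\nu'$ from that among always-takers. For small $t$, both remain probability laws, and their means remain in $V$. The observed law is unchanged, since $\rho_ce^{-u}=\rho_ae^{v}$. The CACE changes by $t\,\mathbb E(\rho_ce^{-u})/\mathbb E\rho_c\ne0$. ∎

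### B.5 Proof of Proposition 11

Fix $x$. For each $l$, choose $N$ values in an open subset of $\theta_l((0,1)^{d_l})$, to serve as the values of $\theta_l$ at the new levels of a pointed grid.

The map from these choices to $\theta|_{G_j}\in V(G_j)^p$ is affine. It is onto, because every value in coordinate $j$ is free and can absorb the additive constants. Almost every choice therefore avoids the thin sets of Proposition 15 for all $j$. Almost every choice also consists of distinct values different from $\theta_l(x_l)$. Their preimages give a rigid pointed grid at $x$. ∎

## Appendix C. Asymptotic properties

### C.1 A bounded inverse

Let $\Pi$ be the orthogonal projection of $L^2(dx)^p$ onto the closure of $V^p$. By the ANOVA decomposition it is a finite combination of partial integrals, so it is also bounded on $L^\infty$.

**Lemma 17.** *Let $\theta$ be regular. For all $\vartheta\in V^p$ in a sup-norm neighborhood of $\theta$, we have $\|h\|_2\le C\|Dm(\vartheta)h\|_2$ on $V^p$. There are also linear operators $\mathcal R_\vartheta$, uniformly bounded on $L^2$ and $L^\infty$, with*
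$$\mathbb E\big[(\mathcal R_\vartheta w)(X,Z)^\top Dm_Z(\vartheta)h\big]=\int w^\top h\,dx\qquad(h\in V^p).$$

*Proof.* On each translated grid of Section B.2, the Moore–Penrose left inverse of $D\Phi$ is uniformly bounded and recovers $h$ from $Dm(\vartheta)h$. Partition $\mathcal X$ measurably according to the finite cover. This gives $h=B\{Dm(\vartheta)h\}$, where
$$(Bw)(x)=\sum_iA_i(x)\,w(x+t_i)$$
has finitely many fixed shifts and uniformly bounded matrix coefficients. The operator $B$ and its adjoint are bounded on $L^2$ and $L^\infty$. Set $(\mathcal R_\vartheta w)(x,z)=(B^*w)_z(x)/\omega(x,z)$. ∎

### C.2 Proof of Theorem 10

We use two standard facts about uniformly bounded classes whose sup-norm entropy is $O(\delta^{-r})$ with $r<2$ (van der Vaart and Wellner, 1996, Sections 2.14 and 3.4). Centered empirical means over such a class are uniformly $O_P(n^{-1/2})$. Correctly specified least squares with bounded responses has $L^2$ error $O_P(n^{-1/(2+r)})$.

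*The first step.* By inclusion–exclusion, each $\vartheta\in V^p$ is a fixed linear combination of its restrictions $\vartheta(x_A,0)$ to faces. Each restriction has at most $k$ scalar arguments. Thus $\Theta$ and $\mathcal H$ have entropy exponents $k/\beta$ and $k/\alpha$. The least squares bound and (2) give the stated rate for $\hat\theta$. Interpolation between $L^2$ and $C^\beta$ then gives, for some $\eta>0$,
$$\|\hat\theta-\theta\|_{C^\alpha}=O_P(n^{-\eta}).\tag{8}$$

*Existence of the optimal weight.* By Lemma 17, $\mathbb E\,h^\top J^\top\Sigma^{-1}Jh$ is equivalent to $\|h\|_2^2$ on $V^p$. The Riesz theorem gives $h^*$ in the closure of $V^p$ such that $\gamma^*=\Sigma^{-1}Jh^*$ satisfies the constraints defining $\gamma_\phi$. Any other solution differs from $\gamma^*$ by a function $\Sigma$-orthogonal to $\gamma^*$. So $\gamma_\phi=\gamma^*$. Put
$$v^*=\mathbb E\,\gamma^{*\top}\Sigma\gamma^*=\mathbb E\,D\phi(\theta)h^*.$$

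*Feasibility.* Condition on the first half. For fixed $K$, define
$$\gamma^K=\gamma^*\mathbf 1\{|\gamma^*|\le K\},\qquad w^\top=\sum_z\omega\,\{D\phi(\hat\theta)-\gamma^{K\top}\hat J\},\qquad\tilde\gamma=\gamma^K+\mathcal R_{\hat\theta}\Pi w.$$
By (8), these are defined with probability tending to one. The function $\tilde\gamma$ is bounded by a constant $C_K$, and $\mathbb E\{\tilde\gamma^\top\hat Jh-D\phi(\hat\theta)h\}=0$ for all $h\in V^p$. The entropy bound for $\mathcal H$ shows that $\tilde\gamma$ satisfies (3) with probability tending to one.

The analogue of $w$ formed with $(\theta,\gamma^*)$ has zero projection under $\Pi$. Consequently
$$\|\tilde\gamma-\gamma^*\|_2\le C\|\gamma^K-\gamma^*\|_2+C_K\|\hat\theta-\theta\|_2.$$
Let $n\to\infty$ and then $K\to\infty$. Optimality of $\hat\gamma$ yields
$$\mathbb P_n\hat\gamma^\top\hat\Sigma\hat\gamma\le v^*+o_P(1).\tag{9}$$

*Convergence of the weights.* For a polynomial $h\in V^p$, constraint (3) gives $\mathbb P_n\hat\gamma^\top\hat Jh\to\mathbb E\,D\phi(\theta)h$ in probability. Since $\Sigma\gamma^*=Jh^*$, Cauchy–Schwarz and (9) give
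$$|\mathbb P_n\hat\gamma^\top(\hat\Sigma\gamma^*-\hat Jh)|\le C\|h-h^*\|_2+o_P(1).$$
Polynomials are $L^2$-dense in $V^p$, so $\mathbb P_n\hat\gamma^\top\hat\Sigma\gamma^*\to v^*$. Also $\mathbb P_n\gamma^{*\top}\hat\Sigma\gamma^*\to v^*$. Expanding the square and using (9), we obtain
$$\mathbb P_n|\hat\gamma-\gamma^*|^2=o_P(1).\tag{10}$$

*Asymptotic linearity.* Put $e=U-m_Z(\theta(X))$ and $h=\hat\theta-\theta$. By Taylor expansion, (4) equals
$$\tau(\phi)+\mathbb P_n\psi_\phi+\mathbb P_n(\hat\gamma-\gamma^*)^\top e+\mathbb P_n\{D\phi(\hat\theta)h-\hat\gamma^\top\hat Jh\}+O(\log n)\,\mathbb P_n|h|^2.$$
Given the first half and all $(X_i,Z_i)$, the third term has mean zero and variance $o_P(1/n)$, by (10). The fourth is $o_P(n^{-1/2})$ by (3) and (8). The fifth is $O_P(n^{-2\beta/(2\beta+k)}\log n)$, which is $o_P(n^{-1/2})$ because $\beta>k/2$.

Averaging over the halves and applying the delta method gives the normal limit. Equations (8) and (10) also show that the estimated influence values converge in empirical $L^2$, so the variance estimate is consistent.

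*Efficiency.* Along a regular submodel with score $\dot\ell$, differentiating (1) gives $\mathbb E(e\dot\ell\mid X,Z)=J\dot\theta$. Hence $\mathbb E\,\psi_\phi\dot\ell$ is the derivative of $\tau(\phi)$, and $\psi_\phi$ is a gradient.

It remains to show that $\psi_\phi$ lies in the closed tangent space. For a polynomial $h\in V^p$, tilt the law of $X$ by $1+t\{\phi(\theta)-\tau(\phi)\}$, and the conditional law of $(T,Y)$ by
$$1+e^\top\Sigma^{-1}\{m_Z(\theta+th)-m_Z(\theta)\}.$$
For small $t$, the resulting law satisfies (1) with parameter $\theta+th\in\Theta$. Its score is $\phi(\theta)-\tau(\phi)+e^\top\Sigma^{-1}Jh$, which tends to $\psi_\phi$ as $h\to h^*$. Thus $\psi_\phi$ is the efficient influence function, and the chain rule gives the bound $\sigma^2$ for $\Delta$. ∎
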